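# Exact Generators for Tropical Polyhedra with Strict Inequalities, and Backward Reachability of Max-Plus Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies backward reachability for max-plus linear systems whose target and control sets are finite Boolean combinations of tropical half-spaces. Such sets need not be closed, and the generator method of Li, Li and Yin computes only their closures. We remove this approximation. Allowing the entries of a generator to be marked as "strictly above", we obtain a double description step that is exact for both strict and non-strict inequalities. It implies their main theorem without its full-support hypothesis. We deduce that every tropical cone that is a finite Boolean combination of half-spaces has a finite minimal set of such generators, unique up to scaling. For cones defined by $p$ inequalities, its worst-case size is the same as in the closed case. Finite-horizon backward reachable sets are then computed exactly, together with controls that reach the target. For the closure of a nonempty solution set, we give an exact polynomial-time extremality test and a lifted description with polynomially many inequalities. Without lifting, one strict inequality can force exponentially many.

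## I. Introduction

Max-plus linear systems (MPLS) describe the event times of processes governed by synchronization and delay, such as production lines and railway networks. Backward reachability asks from which states a control can drive such a system into a given target. Targets often involve negations, for instance that a deadline is missed. They are then defined by both strict and non-strict inequalities.

In the literature, the problem is solved exactly by splitting sets into difference-bound matrices [1], whose number can be exponential. Tropical polyhedra avoid this splitting, and the tropical double description method [2] computes their generators, but only for closed sets. Allamigeon, Fahrenberg, Gaubert, Katz and Legay [3] handled strict inequalities through a semiring of germs and gave an exact Fourier–Motzkin elimination on the inequalities. They noted two obstacles to going further. A natural encoding by perturbed generators is not unique, so that even testing equality of sets is unclear [3, Remark 6]. Also, the closure is not obtained by replacing $<$ with $\le$ [3, Remark 7]. Other descriptions of non-closed tropically convex sets use possibly infinite generating sets [4], [5] or logical formulas [6]. For ordinary polyhedra, a double description method with strict inequalities is known [7].

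More recently, Li, Li and Yin [8] applied generators to targets with complements. Their main theorem [8, Theorem 1] concerns a closed polyhedral cone $\mathscr C$ and a half-space $\mathscr H$. It gives generators of the *closure* of $\mathscr C\cap\mathscr H^c$, provided that this intersection contains a point with no entry $-\infty$. They point out two limitations. The resulting control need not reach a non-closed target, and their fast extremality test recognizes only some of the extremal vectors. The sequel [9] treats disturbances for closed polyhedral data.

In this paper, we compute the sets themselves. Our results are as follows.

1. Theorem 1 is an exact intersection formula. Its input cone may be non-closed, so it can be iterated, and it needs no support hypothesis. The theorem of [8] follows by forgetting the marks.
2. Theorem 2 is a Minkowski–Weyl theorem, with a unique minimal representation, for all cones that are finite Boolean combinations of half-spaces. Inclusion and equality can be tested in time polynomial in the representations. After homogenization it covers all the polyhedra of [3].
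3. Theorem 3 shows that strict inequalities do not increase the worst-case number of generators.
4. Theorem 4 gives exact finite-horizon backward reachable sets and valid controls.
5. For the closure of a nonempty solution set, Proposition 1 gives an exponential lower bound on the number of defining inequalities. Theorem 5 gives a small lifted description, and Theorem 6 gives an exact polynomial-time extremality test.

Sections II and III fix the notation and the problem, and Section IV outlines the approach. Section V develops the representation, Section VI applies it to reachability, and Section VII treats closures. Section VIII concludes.

## II. Preliminary

### A. Max-Plus Algebra, Cones and Half-Spaces

Let $\mathcal D=\mathbb R\cup\{\varepsilon\}$, where $\varepsilon=-\infty$, with $a\oplus b=\max(a,b)$, $a\otimes b=a+b$ and the metric $|e^a-e^b|$. Elements of $\mathcal D^n$ are called *points*, and *real* always means "in $\mathbb R$". We write $\lambda\cdot x$ for max-plus scalar multiplication, $(a|x)=\bigoplus_i a_i\otimes x_i$, and $\mathrm{Supp}(x)=\{i\mid x_i\ne\varepsilon\}$. The entrywise order is $\preceq$, and $\varepsilon_n=(\varepsilon,\dots,\varepsilon)$. Running times count arithmetic operations and comparisons.

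A *cone* is a subsemimodule of $\mathcal D^n$, not necessarily closed. A *half-space* is a set $\{x\mid(a|x)\le(b|x)\}$. An *affine* half-space also allows a constant term on each side. We use two known facts.

- The finite intersections of half-spaces are exactly the sets $\mathrm{Span}(V)$ with $V\subset\mathcal D^n$ finite. Such a cone is closed and is generated by one vector from each extreme ray [4], [10], [11]. Here $x\neq\varepsilon_n$ is *extremal* if $x=y\oplus z$, with $y,z$ in the cone, implies $x\in\{y,z\}$.
- Let $\nu(p,n)$ be the largest number of extreme rays of an intersection of at most $p$ half-spaces in $\mathcal D^n$. For $n\ge 2$ we have $\nu(p,n)\le U(p+n,n-1)$, where $U(r,d)$ is the number of facets of the cyclic $d$-polytope with $r$ vertices [12, Theorem 1].

A set $E\subseteq\mathcal D^n$ is *tropically convex* if $x\oplus\lambda\cdot y\in E$ for all $x,y\in E$ and $\lambda\le0$. It is then encoded by the cone
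$$E^h=\{\lambda\cdot(0,x)\mid\lambda\in\mathbb R,\ x\in E\}\cup\{\varepsilon_{n+1}\}.$$

### B. Germs

We use an upward version of the germs of [3].

**Definition 1.** Let $\mathbb G=\mathcal D\cup\{\alpha^+\mid\alpha\in\mathcal D\}$, totally ordered by $\alpha<\alpha^+<\beta$ whenever $\alpha<\beta$ in $\mathcal D$. The elements $\alpha^+$, including $\varepsilon^+$, are *marked*. If $g$ is $\alpha$ or $\alpha^+$, we write $\underline g=\alpha$. The sum $\oplus$ is the maximum. The element $\varepsilon$ is absorbing for $\otimes$. For $g,h\ne\varepsilon$, the product $g\otimes h$ is $\underline g\otimes\underline h$, marked if $g$ or $h$ is marked.

For $t\in\mathcal D$, the inequality $\alpha^+\le t$ thus means $\alpha<t$. A product is real only if both factors are real, and $g\mapsto\underline g$ preserves sums and products. The vector notation extends to $\mathbb G^n$. An entry $\varepsilon^+$ counts as part of the support.

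A sequence $s_l\in\mathbb G$ *descends to* $g$, written $s_l\searrow g$, if $s_l\ge g$ for all $l$ and, for each $t\in\mathcal D$ with $t\ge g$, eventually $s_l\le t$. A sequence in $\mathcal D$ that descends to an unmarked $\alpha$ is eventually equal to $\alpha$. It descends to $\alpha^+$ exactly when it converges to $\alpha$ from strictly above. For vectors the notion is entrywise.

**Lemma 1.** $\mathbb G$ is a commutative semiring with monotone operations, and for each $g\in\mathbb G$ some sequence in $\mathcal D$ descends to $g$. If $s_l\searrow g$ and $t_l\searrow h$, then:

(a) $s_l\oplus t_l\searrow g\oplus h$ and $s_l\otimes t_l\searrow g\otimes h$;

(b) if $s_l\le t_l$ for infinitely many $l$, then $g\le h$. In particular, limits are unique.

*Proof.* Put $[g]=\{t\in\mathcal D\mid t\ge g\}$. By Definition 1, $g\le h$ if and only if $[h]\subseteq[g]$, and
$$[g\oplus h]=[g]\cap[h],\qquad [g\otimes h]=\{s\otimes t\mid s\in[g],\ t\in[h]\}.$$
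This gives associativity and monotonicity. Distributivity follows because the order is total. Descending sequences exist by the description above.

If $r\in[g\otimes h]$, write $r=s\otimes t$ with $s\in[g]$ and $t\in[h]$. Eventually $s_l\le s$ and $t_l\le t$, so $s_l\otimes t_l\le r$. Sums are immediate, which proves (a). For (b), each $t\in[h]$ satisfies $g\le s_l\le t_l\le t$ for some $l$. ∎

For $c\in\mathbb G^n$ and $a\in\mathcal D^n$, the *mixed half-space*
$$\mathscr M(c,a)=\{x\in\mathcal D^n\mid(c|x)\le(a|x)\}$$
is a cone. Ordinary half-spaces are the case $c\in\mathcal D^n$. Put $b^+=(b_1^+,\dots,b_n^+)$. Then $(b^+|x)=(b|x)^+$ for every point $x\ne\varepsilon_n$. Hence, for $\mathscr H=\{x\mid(a|x)\le(b|x)\}$,
$$\mathscr H^c\cup\{\varepsilon_n\}=\mathscr M(b^+,a).\tag{1}$$

## III. Problem Formulation

Consider the system
$$x_k=A\otimes x_{k-1}\oplus B\otimes u_k,\qquad u_k\in\mathcal U\subseteq\mathcal D^m,$$
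with $A\in\mathcal D^{n\times n}$ and $B\in\mathcal D^{n\times m}$. Its backward operator is
$$\Upsilon_{\mathcal U}(S)=\{x\in\mathcal D^n\mid\exists u\in\mathcal U,\ A\otimes x\oplus B\otimes u\in S\}.$$
As in [8], let $\mathscr Z_n$ be the class of finite Boolean combinations of affine half-spaces of $\mathcal D^n$. Let $\mathscr Z_n'$ be the corresponding class for half-spaces.

**Problem 1.** Given $S\in\mathscr Z_n$, $\mathcal U\in\mathscr Z_m$ and $N\ge1$, represent $\Upsilon_{\mathcal U}^N(S)$ exactly by generators. For each of its points, find controls that lead to $S$ in $N$ steps.

**Remark 1.** If $E\in\mathscr Z_n$ is tropically convex, then $E^h\in\mathscr Z'_{n+1}$. To see this, homogenize each inequality with a variable $x_0$, impose $\varepsilon<x_0$, and add the point $\varepsilon_{n+1}$. By disjunctive normal form, each member of $\mathscr Z_n$ is a finite union of tropically convex members. It therefore suffices to represent cones.

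## IV. Basic Ideas

Closures do not suffice for a step-by-step recursion. For $x_k=x_{k-1}\oplus u_k$, $\mathcal U=\{0\}$ and $S=\{x<0\}$, we have $\Upsilon_{\mathcal U}(S)=\emptyset$ but $\Upsilon_{\mathcal U}(\overline S)=\{x\le0\}$.

Our method has three ingredients.

(i) We take generators in $\mathbb G^n$ and keep only those linear combinations that are points. Intersecting a set over an infinitesimal extension with the standard points is also used, for inequalities, in [6].

(ii) We require each generator to be a descending limit of points of the cone. This makes projections exact and the minimal representation unique. Without it, $\{(0,0^+)\}$ and $\emptyset$ would both describe $\{\varepsilon_2\}$, while their projections to the first coordinate would describe different cones.

(iii) When testing a generator against an inequality, we let only its real entries contribute to the right-hand side. This rule preserves property (ii).

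## V. Exact Representation of Sets by Germ Vectors

For a finite set $V\subset\mathbb G^n$, its *trace* is the cone
$$\mathrm{Tr}(V)=\Big\{\bigoplus_{v\in V}\lambda_v\cdot v\ \Big|\ \lambda_v\in\mathbb G\Big\}\cap\mathcal D^n .$$
Say that $v$ *covers* a point $x$ at $i\in\mathrm{Supp}(x)$ if $v_i$ is real and $(x_i-v_i)\cdot v\preceq x$. A real entry of a linear combination is attained by a term with real factors. Therefore
$$x\in\mathrm{Tr}(V)\iff x\text{ is covered at each }i\in\mathrm{Supp}(x)\text{ by some }v\in V.\tag{2}$$

**Definition 2.** For a cone $K$, let $\widehat K$ be the set of $g\in\mathbb G^n$ to which some sequence of points of $K$ descends. A finite set $V$ is a *germ form* of $K$ if $V\subseteq\widehat K$ and $K\subseteq\mathrm{Tr}(V)$.

An ordinary finite generating set is a germ form.

**Lemma 2.** The set $\widehat K$ is stable under $\mathbb G$-linear combinations. If $V$ is a germ form of $K$, then:

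(a) $K=\mathrm{Tr}(V)$ and $\overline K=\mathrm{Span}(\underline V)$;

(b) for each matrix $M$ over $\mathcal D$, the set $M\otimes V$ is a germ form of $M\otimes K$.

If $V_1,\dots,V_r$ are germ forms of $K_1,\dots,K_r$, then $\bigcup_s V_s$ is a germ form of the cone generated by $\bigcup_s K_s$.

*Proof.* Stability follows from Lemma 1(a). A sequence descending to a point is eventually constant, so $\widehat K\cap\mathcal D^n=K$. Hence $\mathrm{Tr}(V)\subseteq K$.

If points $x^l$ descend to $v$, they converge to $\underline v$. Thus $\mathrm{Span}(\underline V)\subseteq\overline K$. Removing the marks from a linear combination shows that $K\subseteq\mathrm{Span}(\underline V)$, and the latter set is closed. This proves (a).

For (b), $x^l\searrow v$ implies $M\otimes x^l\searrow M\otimes v$, and $M\otimes\mathrm{Tr}(V)\subseteq\mathrm{Tr}(M\otimes V)$ by linearity. The last claim holds because $\widehat K$ is monotone in $K$ and $\mathrm{Tr}(\bigcup_s V_s)$ is a cone containing each $K_s$. ∎

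We can now state the main result.

**Theorem 1.** Let $V$ be a germ form of a cone $K\subseteq\mathcal D^n$, and let $c\in\mathbb G^n$, $a\in\mathcal D^n$. Put
$$\pi(v)=\bigoplus_{j:\ v_j\in\mathbb R}a_j\otimes v_j\in\mathcal D,\qquad V^\circ=\{v\in V\mid(c|v)\le\pi(v)\}.$$
Then
$$W=V^\circ\cup\big\{(c|w)\cdot v\oplus\pi(v)\cdot w\ \big|\ v\in V^\circ,\ \pi(v)\ne\varepsilon,\ w\in V\setminus V^\circ\big\}$$
is a germ form of $L=K\cap\mathscr M(c,a)$. In particular, $L=\mathrm{Tr}(W)$ and $\overline L=\mathrm{Span}(\underline W)$.

*Proof.* We first show that $W\subseteq\widehat L$. Let $v\in V^\circ$, and take $x^l\in K$ with $x^l\searrow v$. We have $(c|x^l)\searrow(c|v)\le\pi(v)$, and $\pi(v)$ lies in $\mathcal D$. Hence, for large $l$,
$$(c|x^l)\le\pi(v)\le(a|v)\le(a|x^l).\tag{3}$$
So $x^l\in L$ for large $l$, and $v\in\widehat L$.

Let also $w\in V$. Take $y^l\in K$ with $y^l\searrow w$, and $c^l\in\mathcal D^n$ with $c^l\searrow c$. The scalars $\mu_l=(c^l|y^l)\in\mathcal D$ satisfy $(c|y^l)\le\mu_l$ and $\mu_l\searrow(c|w)$. The points
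$$z^l=\mu_l\cdot x^l\oplus\pi(v)\cdot y^l$$
lie in $K$ and descend to $(c|w)\cdot v\oplus\pi(v)\cdot w$. By (3), for large $l$,
$$(c|z^l)\le\mu_l\otimes\pi(v)\le\mu_l\otimes(a|x^l)\le(a|z^l).$$
Thus $z^l\in L$, and $W\subseteq\widehat L$.

We next show that $L\subseteq\mathrm{Tr}(W)$. Let $x\in L$ and $i\in\mathrm{Supp}(x)$. Some $w\in V$ covers $x$ at $i$. Put $\lambda=x_i-w_i$. If $w\in V^\circ$, then $w\in W$ is the required cover. Otherwise $(c|w)\ne\varepsilon$, and
$$\lambda\otimes(c|w)\le(c|x)\le(a|x).\tag{4}$$
So $(a|x)$ is real. Choose $j$ with $a_j\otimes x_j=(a|x)$, choose $v\in V$ covering $x$ at $j$, and put $\mu=x_j-v_j$. Since $v_j$ is real and $\mu\cdot v\preceq x$, we have $\mu\otimes\pi(v)=(a|x)$. Moreover,
$$\mu\otimes(c|v)\le(c|x)\le(a|x)=\mu\otimes\pi(v).$$
Hence $v\in V^\circ$ and $\pi(v)$ is real, so $g=(c|w)\cdot v\oplus\pi(v)\cdot w$ belongs to $W$. By (4), $(\lambda-\pi(v))\otimes(c|w)\le\mu$. Therefore
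$$\lambda\cdot w\ \preceq\ (\lambda-\pi(v))\cdot g\ \preceq\ \mu\cdot v\oplus\lambda\cdot w\ \preceq\ x.$$
Both ends have $i$-th entry $x_i$, so $g$ covers $x$ at $i$. Now apply (2) and Lemma 2. ∎

**Corollary 1.** Let $\mathscr C=\mathrm{Span}(V_0)$ with $V_0\subset\mathcal D^n\setminus\{\varepsilon_n\}$ finite, and let $\mathscr H=\{x\mid(a|x)\le(b|x)\}$. Then $\mathscr C\cap\mathscr H^c=\mathrm{Tr}(W)\setminus\{\varepsilon_n\}$, where
$$W=(V_0\setminus\mathscr H)\cup\{(b|w)^+\cdot v\oplus(a|v)\cdot w\mid v\in V_0\setminus\mathscr H,\ w\in V_0\cap\mathscr H\}.$$
If $\mathscr C\cap\mathscr H^c$ is nonempty, its closure is $\mathrm{Span}(\underline W)$.

*Proof.* Apply Theorem 1 with $c=b^+$, using (1). For a point $v$ we have $\pi(v)=(a|v)$. A nonempty set stable under real scaling has $\varepsilon_n$ in its closure. ∎

**Remark 2.** The set $\underline W$ is the set $V_\infty$ of [8, Theorem 1]. So the hypothesis $\mathscr C\cap\mathscr H^c\cap\mathbb R^n\ne\emptyset$ of that theorem, and the support-restriction loop built on it, can be dropped. One extra bit per entry recovers the set itself. When $V$ and $c$ have no marks, Theorem 1 is the elementary step of [2].

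**Example 1.** The cone $\{x_1<x_2<x_3\}\cup\{\varepsilon_3\}$ has the germ form
$$\{(0,0^+,0^+),\ (\varepsilon,0,0^+),\ (\varepsilon,\varepsilon^+,0)\}.$$
Intersect it with $\{x_3\le x_2\}$. The first generator satisfies this inequality in $\mathbb G$, but its value of $\pi$ is $\varepsilon$, so it is rejected. So are the other two. We obtain $W=\emptyset$, which is correct.

We now determine which cones have germ forms. Write
$$\widehat K_{[i]}=\{g\in\widehat K\mid g_i=0\},\qquad V_{[i]}=\{(-v_i)\cdot v\mid v\in V,\ v_i\in\mathbb R\}.$$
Call a vector *basic* if it is a real multiple of a minimal element of some $\widehat K_{[i]}$. A *basis* of $K$ contains one basic vector from each class under real scaling. This extends the description of extremal vectors as minimal elements in [4], [10].

**Theorem 2.** For a cone $K\subseteq\mathcal D^n$, the following are equivalent:

(i) $K\in\mathscr Z_n'$;

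(ii) $K$ has a germ form;

(iii) $K=\mathrm{Tr}(V)$ for some finite $V\subset\mathbb G^n$.

In that case, a basis is a germ form, and every germ form $V$ contains a basis, which can be extracted in $O(n^2|V|^2)$ operations. Given germ forms $V,V'$ of $K,K'$, the inclusion $K\subseteq K'$ can be decided in $O(n^2(|V|+|V'|)^2)$ operations.

*Proof.* Assume (i). Write $K$ as a finite union of sets $E_s$, each an intersection of half-spaces and complements of half-spaces. By (1), $E_s\cup\{\varepsilon_n\}$ is an intersection of mixed half-spaces. Starting from the unit vectors, Theorem 1 gives it a germ form. Lemma 2 then gives (ii), and also shows that (ii) implies (iii).

Assume (iii). By (2), membership in $K$ is a Boolean combination of conditions $x_i=\varepsilon$, $\alpha\otimes x_i\le x_j$ and $\alpha\otimes x_i<x_j$, with $\alpha\in\mathcal D$. This gives (i).

Now let $V$ be a germ form, so that $V_{[i]}\subseteq\widehat K_{[i]}$. We claim that
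$$\text{every }g\in\widehat K_{[i]}\text{ lies above an element of }V_{[i]}.\tag{5}$$
Take $x^l\in K$ with $x^l\searrow g$. Eventually $x_i^l=0$. By (2), one element $v\in V_{[i]}$ satisfies $v\preceq x^l$ for infinitely many $l$. Lemma 1(b) gives $v\preceq g$.

By (5), the sets $\widehat K_{[i]}$ and $V_{[i]}$ have the same minimal elements. So $V$ contains a basis, found by pairwise comparisons within each $V_{[i]}$. A cover at $i$ can be replaced by a minimal element of $V_{[i]}$ below its normalization, so the basis is a germ form.

Finally, $K\subseteq K'$ holds if and only if, for each $i$, every element of $V_{[i]}$ lies above an element of $V'_{[i]}$. Necessity follows from (5) for $K'$, and sufficiency from (2). ∎

The basis depends only on $K$, up to scaling. The next result bounds its size.

**Theorem 3.** The largest size of the basis of an intersection of $p$ mixed half-spaces in $\mathcal D^n$ is exactly $\nu(p,n)$. In particular, it is at most $U(p+n,n-1)$ for $n\ge2$.

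*Proof.* By Lemma 2(a), a closed polyhedral cone has at least as many basis vectors as extreme rays. So the maximum is at least $\nu(p,n)$.

Conversely, let $K=\bigcap_{r=1}^p\mathscr M(c_r,a_r)$ have basis $V$. Choose $c_r^t\in\mathcal D^n$ with $c_r^t\searrow c_r$, and put $K_t=\bigcap_r\mathscr M(c_r^t,a_r)$. Each $K_t$ is a closed polyhedral subcone of $K$ with at most $\nu(p,n)$ extreme rays. Each $x\in K$ lies in $K_t$ for all large $t$, because $(c_r^t|x)\searrow(c_r|x)\le(a_r|x)\in\mathcal D$.

Scale each $g\in V$ to be minimal in $\widehat K_{[i]}$ for some $i=i(g)$. Choose $x^l(g)\in K$ with $x^l(g)\searrow g$ and $x^l(g)_i=0$. For each $l$, choose $t(l)$ such that $K_{t(l)}$ contains $x^l(g)$ for all $g\in V$. Since $K_{t(l)}$ is generated by its extreme rays, it has an extremal vector $z^l(g)\preceq x^l(g)$ with $z^l(g)_i=0$.

By (2), $z^l(g)$ lies above an element of $V_{[i]}$. For large $l$, every element of the finite set $V_{[i]}$ below $x^l(g)$ is below $g$ by Lemma 1(b), and so equals $g$. Hence $g\preceq z^l(g)\preceq x^l(g)$ for large $l$. After discarding initial terms, $z^l(g)\searrow g$.

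Suppose that $|V|>\nu(p,n)$. Then there are distinct $g,g'\in V$ and real numbers $\lambda_l$ such that $z^l(g')=\lambda_l\cdot z^l(g)$ along a subsequence. Put $i=i(g)$ and $j=i(g')$. Since $\lambda_l=z^l(g')_i\searrow g'_i$, Lemma 1 gives $g'=g'_i\cdot g$. The $j$-th entry of this identity reads $0=g'_i\otimes g_j$, so $g'_i$ is real. Thus $g'$ is a real multiple of $g$, a contradiction. ∎

The basis of a system of $p$ strict or non-strict homogeneous inequalities is therefore computed as follows.

1. Start with the unit vectors.
2. Apply Theorem 1 to the next inequality, using (1) if it is strict.
3. Extract the basis by Theorem 2, and return to step 2 if inequalities remain.

With $\nu=\nu(p,n)$, step 2 produces at most $\nu^2$ vectors. The total cost is $O(pn^2\nu^4)$ operations, which is polynomial in $p$ for fixed $n$.

## VI. The Reachability Analysis for MPLS without Approximation

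By Lemma 2(b), a cone is projected by deleting entries of its generators. To obtain controls, we must also lift a point of the projection back to the cone. For $I\subseteq\{1,\dots,d\}$, let $z_I$ denote the restriction of $z$ to $I$.

**Lemma 3.** Let $V\neq\emptyset$ be a germ form of $K\subseteq\mathcal D^d$, and let $\xi\in\{z_I\mid z\in K\}$. A point $z\in K$ with $z_I=\xi$ can be computed from $V$ and $\xi$ in $O(d^4|V|)$ operations.

*Proof.* Let $V'=\{v\in V\mid\mathrm{Supp}(v_I)\subseteq\mathrm{Supp}(\xi)\}$. Let $g$ be the sum of the following vectors:

- for each $i\in\mathrm{Supp}(\xi)$, a vector $(\xi_i-v_i)\cdot v$ such that $v\in V$ and $v_I$ covers $\xi$ at $i$, which exists by Lemma 2(b);
- for each $v\in V'$, a real multiple $\lambda\cdot v$ with $\lambda\cdot v_I\preceq\xi$.

Then $g\in\widehat K$ and $g_I=\xi$. Put $\Omega=\mathrm{Supp}(g)$, and take $x^l\in K$ with $x^l\searrow g$. For large $l$, the point $x^l$ has support $\Omega$. A vector of $V$ covering it at $j\in\Omega$ lies in $V'$ and has real $j$-th entry. Hence $\underline g_j$ is real for all $j\in\Omega$.

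Let $\gamma$ be the least positive absolute value of the numbers $\underline g_j-\underline g_i-\underline v_j+\underline v_i$, where $v\in V$ and all four terms are real. Take $\gamma=1$ if there is none. Consider the points $z=\underline g+e$ with support $\Omega$ and $e\in[0,\gamma)^\Omega$. Each condition $(z_i-v_i)\otimes v_j\le z_j$ in (2) is either independent of $e$ or determined by the sign of $e_i-e_j$. So membership of $z$ in $K$ depends only on the relative order of the $e_i$.

For large $l$, the point $x^l$ has this form, with $e_i>0$ exactly where $g_i$ is marked. Put $\eta=\gamma/(d+1)$. Relabelling the positive values in order gives a point $z^*\in K$ with $e_i\in\{\eta,2\eta,\dots,d\eta\}$ on the marked entries and $e_i=0$ on the others.

The algorithm does not need to know $z^*$. It starts with $e_i=d\eta$ on the marked entries and $e_i=0$ on the others. While $z$ is not covered at some $i\in\Omega$, it subtracts $\eta$ from $z_i$. If $z\succeq z^*$ and $z_i=z_i^*$, then a cover of $z^*$ at $i$ also covers $z$ at $i$. Thus only entries with $z_i>z_i^*$ are lowered, and $z\succeq z^*$ is preserved. In particular, the entries in $I$ never change. After at most $d^2$ subtractions, each found in $O(d^2|V|)$ operations, we have $z\in K$ by (2). ∎

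**Theorem 4.** Let $S\in\mathscr Z_n$ and $\mathcal U\in\mathscr Z_m$.

(a) Suppose that $S$ and $\mathcal U$ are tropically convex, and that germ forms of $S^h$ and $\mathcal U^h$ are given. Then $\Upsilon_{\mathcal U}(S)$ is a tropically convex member of $\mathscr Z_n$. A germ form of $\Upsilon_{\mathcal U}(S)^h$ is obtained by $2n+3$ applications of Theorem 1 in dimension $d=2n+m+2$, followed by a projection.

(b) In this setting, let $V$ be the germ form before projection. For each $x\in\Upsilon_{\mathcal U}(S)$, a control $u\in\mathcal U$ with $A\otimes x\oplus B\otimes u\in S$ can be computed in $O(d^4|V|)$ operations.

(c) In general, write $S$ and $\mathcal U$ as unions of $\alpha$ and $\beta$ tropically convex members of $\mathscr Z_n$ and $\mathscr Z_m$. Then $\Upsilon_{\mathcal U}^N(S)$ is a union of at most $\alpha\beta^N$ tropically convex sets, each computed exactly by iterating (a). Iterating (b) gives controls that reach $S$.

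*Proof.* Consider the cone $\mathcal D^n\times\mathcal U^h\times S^h$, with coordinates $(x,(s,u),(t,z))$. By Lemma 2, it has a germ form consisting of those of its factors, padded with $\varepsilon$. Impose the $2n+2$ inequalities expressing $s=t$ and $z=A\otimes x\oplus B\otimes u$. Then impose $\varepsilon<t$ by means of (1). Call the resulting cone $P$.

The points of $P$ other than $\varepsilon_d$ are the real multiples of the vectors $(x,(0,u),(0,z))$ with $u\in\mathcal U$ and $z=A\otimes x\oplus B\otimes u\in S$. So the projection of $P$ to $(t,x)$ is $\Upsilon_{\mathcal U}(S)^h$. Lemma 2(b) and Theorem 2 give (a). Lemma 3, applied to $P$ and $\xi=(0,x)$, gives (b). Part (c) follows because $\Upsilon_{\mathcal U}(S)$ distributes over unions in both $\mathcal U$ and $S$. ∎

This solves Problem 1.

## VII. Improvement of the Algorithm for the Closure

Sometimes the closure is the desired output. Lemma 2 gives its generators, and we now treat its inequalities and its extremal vectors. Throughout this section, $E\subseteq\mathcal D^n$ is the solution set of $p$ rows
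$$(f_r|x)\le(h_r|x)\quad\text{or}\quad(f_r|x)<(h_r|x),\qquad f_r,h_r\in\mathcal D^n,$$
of which $p'$ are strict. **We assume that $E\ne\emptyset$.** The algorithm of Section V decides whether this holds.

**Proposition 1.** For each $\ell\ge1$, there is a system of $\ell$ non-strict rows and one strict row in $\mathcal D^{2\ell+1}$ such that $\overline E$ is not an intersection of fewer than $2^\ell$ half-spaces.

*Proof.* Use coordinates $s,x_1,\dots,x_\ell,y_1,\dots,y_\ell$ and the rows
$$x_i\le y_i\oplus s\quad(1\le i\le\ell),\qquad s<x_1\oplus\dots\oplus x_\ell.$$
At a point of $E$, an index $i$ maximizing $x_i$ satisfies $s<x_i\le y_i$. Hence $s\le\max_i\min(x_i,y_i)$ on $\overline E$.

For $T\subseteq\{1,\dots,\ell\}$, define $z^T$ by $s=0$, with $(x_i,y_i)=(0,\varepsilon)$ for $i\in T$ and $(x_i,y_i)=(\varepsilon,0)$ otherwise. Then $z^T\notin\overline E$. If $T\ne T'$, the point $z^T\oplus z^{T'}$ has $x_i=y_i=0$ for some $i$. Raising these two entries by any $\eta>0$ gives a point of $E$, so $z^T\oplus z^{T'}\in\overline E$. The complement of a half-space is stable under $\oplus$. Therefore a half-space containing $\overline E$ excludes at most one of the $2^\ell$ points $z^T$. ∎

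This makes the difficulty noted in [3, Remark 7] quantitative. Auxiliary variables remove it. We need one observation.

**Lemma 4.** Suppose that a point $z$ satisfies the non-strict rows, and that each strict row either holds at $z$ or has $(f_r|z)=\varepsilon$. Then $z\in\overline E$.

*Proof.* Take $x^*\in E$. For each real $\lambda$, the point $z\oplus\lambda\cdot x^*$ satisfies every row. Let $\lambda\to-\infty$. ∎

Put $q=\min(p',n)$. Fix $\delta>0$ such that every nonzero sum of at most $n$ numbers $f_{ri}-h_{rj}$, with $f_{ri}$ and $h_{rj}$ real, has absolute value at least $\delta$. If the real coefficients are integers, $\delta=1$ works.

**Theorem 5.** Let $E\neq\emptyset$. A point $x$ lies in $\overline E$ if and only if there are points $x=y^0\succeq y^1\succeq\dots\succeq y^{q+1}$ such that:

- every $y^t$ satisfies the non-strict rows;
- $(f_r|y^t)\le(h_r|y^{t+1})$ for each strict row $r$ and $0\le t\le q$;
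- $\delta\cdot y^{q+1}\preceq y^0$.

Thus $\overline E$ is a projection of a cone in $\mathcal D^{(q+2)n}$ defined by at most $(q+2)(p+n)$ non-strict inequalities.

*Proof.* Given such points and $0<\eta\le\delta/(q+1)$, put $z=\bigoplus_{t=0}^{q+1}(t\eta)\cdot y^t$. This point satisfies the non-strict rows. Its last term is below $y^0$ and may be omitted. So each strict row satisfies
$$\eta\otimes(f_r|z)=\bigoplus_{t=0}^{q}\big((t+1)\eta\big)\otimes(f_r|y^t)\le\bigoplus_{t=0}^{q}\big((t+1)\eta\big)\otimes(h_r|y^{t+1})\le(h_r|z).$$
Lemma 4 gives $z\in\overline E$, and $z\to x$ as $\eta\to0$.

Conversely, let $x^l\in E$ converge to $x$. Passing to a subsequence, we may assume that all $x^l$ have the same support $\Omega$, and that $(h_r|x^l)$ is attained at an index $\sigma(r)$ independent of $l$. Note that $\mathrm{Supp}(x)\subseteq\Omega$.

If $i\in\Omega$ and $f_{ri}$ is real, then $(h_r|x^l)$ is real. So $\sigma(r)\in\Omega$ and $h_{r\sigma(r)}$ is real. For each such pair $(r,i)$, draw an arc $i\to\sigma(r)$ of weight $f_{ri}-h_{r\sigma(r)}$, and call it strict if row $r$ is strict. An arc $i\to j$ of weight $\omega$ satisfies $x_i^l+\omega\le x_j^l$, strictly if the arc is strict. Hence all cycles have weight at most $0$, and simple cycles with a strict arc have weight at most $-\delta$. By decomposition into simple cycles, every closed walk with a strict arc has weight at most $-\delta$. Passing to the limit, every walk $Q$ from $i$ to $j$ satisfies
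$$x_i+\omega(Q)\le x_j.\tag{6}$$

Let $y_j^t$ be the supremum of $x_i+\omega(Q)$ over all $i$ and all walks $Q$ from $i$ to $j$ with at least $t$ strict arcs. Put $y_j^t=\varepsilon$ if there is no such walk or if $j\notin\Omega$. The points $y^t$ decrease with $t$. By (6) and the empty walk, $y^0=x$. Appending an arc to a walk proves the first two conditions.

The strict arcs have at most $q$ different heads. So a walk $Q$ with at least $q+1$ strict arcs contains a closed walk with a strict arc. Deleting this closed walk and applying (6) gives $x_i+\omega(Q)\le x_j-\delta$. This is the third condition. ∎

We finally test extremality directly from the original rows. The hypergraph criterion of [2] requires non-strict inequalities for the cone, and by Proposition 1 there may be exponentially many. In [8] the tangent cone is enlarged instead, which gives only a sufficient condition. Our test uses a lowering iteration of the kind used for progress measures in games [13].

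Let $x\ne\varepsilon_n$ satisfy $(f_r|x)\le(h_r|x)$ for all $r$, as every point of $\overline E$ does. Put $\Omega=\mathrm{Supp}(x)$. Call row $r$ *tight* if its two sides are equal and real at $x$. For such a row, let $I_r,J_r\subseteq\Omega$ be the sets of indices attaining $(f_r|x)$ and $(h_r|x)$. Put $s_r=1$ if the row is strict and $s_r=0$ otherwise.

**Definition 3.** A *ranking* at $x$ is a vector $\rho\in\{\varepsilon,1-n,\dots,-1,0\}^\Omega$ such that
$$s_r+\max_{i\in I_r}\rho_i\le\max_{j\in J_r}\rho_j\quad\text{for every tight row }r.\tag{7}$$
Rankings are stable under $\oplus$. For $T\subseteq\Omega$, let $R(T)$ be the support of the greatest ranking whose support lies in $T$.

**Theorem 6.** Let $E\neq\emptyset$, and let $x$ be as above.

(a) $x\in\overline E$ if and only if $R(\Omega)=\Omega$.

(b) If $x\in\overline E$, then $x$ is extremal in $\overline E$ if and only if $\bigcup_{j\in\Omega}R(\Omega\setminus\{j\})\ne\Omega$.

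Both conditions can be tested in $O(pn^4)$ operations.

*Proof.* We establish two claims.

*Claim 1. If $y\in\overline E$ and $y\preceq x$, then $T=\{i\in\Omega\mid y_i=x_i\}$ is the support of a ranking.*

Take $y^l\in E$ converging to $y$. For $i\in T$, put $e_i=y_i^l-x_i$, which tends to $0$. Consider a tight row with value $\theta$ at $x$ and with $I_r\cap T\ne\emptyset$. Its left side at $y^l$ is at least $\theta+\max_{I_r\cap T}e_i$, which tends to $\theta$. Each term on its right side with index outside $J_r\cap T$ has a limit smaller than $\theta$. So for large $l$ the right side is attained in $J_r\cap T$, and
$$\max_{I_r\cap T}e_i\le\max_{J_r\cap T}e_j,$$
strictly if the row is strict. Fix an $l$ that is large enough for all such rows. Replace the distinct values of $e$, in decreasing order, by $0,-1,-2,\dots$, and put $\varepsilon$ outside $T$. The result is a ranking, since (7) is trivial when $I_r\cap T=\emptyset$.

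*Claim 2. There is $\gamma>0$ with the following property. If $e\in[-\gamma,0]^\Omega$ satisfies $\max_{I_r}e_i\le\max_{J_r}e_j$ for all tight rows, strictly for the strict ones, then $x+e\in\overline E$.*

Here $x+e$ has support $\Omega$. For small $\gamma$, a row with $(f_r|x)<(h_r|x)$ remains strict at $x+e$. A row with both sides $\varepsilon$ keeps these values. The sides of a tight row with value $\theta$ become $\theta+\max_{I_r}e_i$ and $\theta+\max_{J_r}e_j$. The claim follows from Lemma 4.

For (a), necessity is Claim 1 with $y=x$. Conversely, let $\rho^0$ be a ranking with support $\Omega$. Apply Claim 2 to the ordinary multiple $e=\eta\rho^0$ and let $\eta\downarrow0$.

For (b), fix such a ranking $\rho^0$, and let $\rho$ be any ranking, with support $T$. For small $\eta>0$, the entrywise maximum $e=\max(\eta\rho,\ \eta\rho^0-\gamma/2)$ satisfies the hypotheses of Claim 2. Letting $\eta\downarrow0$ gives a point of $\overline E$ that equals $x$ on $T$ and $x-\gamma/2$ on $\Omega\setminus T$. With Claim 1, this shows that the supports of rankings are exactly the sets $\{i\in\Omega\mid y_i=x_i\}$ with $y\in\overline E$ and $y\preceq x$.

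Now $x$ fails to be extremal exactly when it is a finite sum of points of $\overline E$ different from $x$. This happens exactly when each $i\in\Omega$ belongs to the support of a ranking whose support is not $\Omega$. That proves (b).

To compute $R(T)$, start with $\rho=0$ on $T$ and $\rho=\varepsilon$ elsewhere. While a row violates (7), choose $i\in I_r$ maximizing $\rho_i$, and lower $\rho_i$ to the next allowed value. Let $\rho^*\preceq\rho$ be a ranking. If $\rho_i=\rho_i^*$, the row would not be violated. So $\rho$ stays above every ranking supported in $T$, and it stops at the greatest one. There are at most $n^2$ updates, each found in $O(pn)$ operations, and at most $n+1$ sets $T$ are needed. ∎

## VIII. Conclusion

We extended the tropical double description method to strict inequalities without taking closures. Every cone that is a finite Boolean combination of half-spaces has a canonical finite basis of germ vectors, and for systems of inequalities its worst-case size equals that of the closed case. This gives exact finite-horizon backward reachable sets and valid controls for MPLS. For the closure of a nonempty solution set, we obtained an exact polynomial-time extremality test and a lifted description with polynomially many inequalities. As for closed polyhedra, the basis can be exponentially large when the dimension grows, and the practical performance of the method remains to be evaluated.
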